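Claude

*Autonomous unpublished manuscript*

MSC 62C10, 62L05, 60G40

# FINITE MEMORY FOR THE VARIANCE IN A GAUSSIAN ONE-ARMED BANDIT PROBLEM

In the limiting description of a Gaussian one-armed bandit with $K$ batches of size $M$, the accumulated variance estimate is only a constant parameter. We ask how much of this estimate has to be remembered, and replace it by a register with $J$ states that is updated from within-batch sums of squares. For every regular prior, one bit is enough to attain the limiting Bayesian risk. With no register the limit is attained exactly when the stopping boundary is nondecreasing in the variance, which never holds for a symmetric prior. For symmetric scale priors the excess risk has exact order $(\ln K)^{-4\lfloor J/2\rfloor}$, so three states are no better in order than two. With no register it stays of order $M^{-2}$ as $K\to\infty$.

*Keywords: Gaussian one-armed bandit; batch processing; Bayesian approach; finite memory; optimal stopping.*

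## Introduction

This article takes up a question suggested by Kolnogorov's limiting description [1]; see also [2, 3]. There, $N=KM$ data items are processed in $K$ batches of size $M\ge2$. The first action has zero mean income. The second gives independent Gaussian incomes with unknown mean $m$ and variance $D$. The regret is $N\max(0,m)$ minus the expected total income. The first action yields no information, so the problem is to decide when to switch to it permanently [4, 5].

The Bayesian strategy of [1] carries two statistics from batch to batch: the cumulative income $X$ and the sum of squares $S$. As $K\to\infty$, the first becomes the space variable of a differential equation, while the second becomes a constant parameter. Is it then necessary to carry $S$? Every batch supplies its own variance estimate, and one could use it and discard it.

We keep $X$ and the batch number, but replace $S$ by a statistic with $J$ values. Let $\mathcal E_K(J)$ be the excess of the resulting normalized Bayesian risk over the limit in [1]. We find its exact order for every $J$, provided that at each time the stopping boundary is monotone in the variance. For example, if $m/\sqrt D$ is a priori symmetric and independent of $D$, the orders are as follows.

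| $J$ | $1$ | $2,\ 3$ | $4,\ 5$ | $6,\ 7$ |
|---|---|---|---|---|
| $\mathcal E_K(J)$ | $M^{-2}$ (as $K\to\infty$) | $(\ln K)^{-4}$ | $(\ln K)^{-8}$ | $(\ln K)^{-12}$ |

The closest earlier work concerns testing with finite memory. Cover [6] showed that a clock and a few states suffice to separate two fixed hypotheses. Hellman and Cover [7] exploited rare events with extreme likelihood ratios. See [8] for a survey, and [9, 10] for recent memory bounds in Lipschitz bandits and mean estimation. For the coin problem, Brody and Verbin [11] and Steinberger [12] showed that a time-varying automaton with $w$ states and $n$ tosses resolves a bias of order $(\ln n)^{2-w}$ and no smaller; see also [13]. Our tests use the AND–OR amplification of this literature, which goes back at least to [14].

The lower bounds need two further ingredients. First, the coin theorem applied to truncated chi-squared data bounds the derivative of a stopping probability in the variance by $C(\ln K)^J$. We gain a factor $\ln K$ in one direction, which depends on the parity of $J$, and the resulting bounds are sharp in both directions. The proof uses convex functions instead of random restrictions. Second, the statistic $X$ is kept exactly, and a finely structured stopping set could detect the variance through the fluctuations of $X$. Analytic continuation in the variance shows that this effect is too weak to matter.

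Section 1 defines the strategies and gives a formula for the excess risk. Lower and upper estimates are obtained in Sections 2 and 3. The main theorems are in Section 4.

## 1. Finite-State Strategies. A Formula for the Excess Risk

We use the invariant variables of [1]:
$$m=\alpha(\overline D/N)^{1/2},\qquad D=\beta\overline D,\qquad \beta\in[\beta_0,1],\qquad \varepsilon=1/K,$$
where $0<\beta_0<1$. Put $\nu=M-1$ and $L=\ln K$. The income of the first $k$ batches, divided by $(\overline DN)^{1/2}$, is the value at the *grid time* $t=k\varepsilon$ of
$$x(t)=\alpha t+\sqrt\beta\,W_t,$$
where $W$ is a Wiener process. Let $U_k$ be the sum of squared deviations from the batch mean in the $k$th batch, divided by $\overline D$. The $U_k$ are distributed as $\beta\chi^2_\nu$ and are independent of each other and of $x(\cdot)$. As in [1], the second action is compulsory for the first $k_0=t_0K$ batches. Here $t_0\in(0,1)$ is fixed, and $K\to\infty$ through values for which $k_0$ is an integer.

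A *$J$-state strategy* maintains a register
$$S_0=1,\qquad S_k=\varphi_k(S_{k-1},U_k,\omega_k)\in\{1,\dots,J\}.$$
It switches permanently to the first action after the first batch $k\ge k_0$ for which
$$\psi_k\bigl(x(k\varepsilon),S_{k-1},U_k,\omega_k\bigr)=1.$$
The functions $\varphi_k,\psi_k$ are arbitrary measurable functions, and the $\omega_k$ are independent randomizers. Thus for $J=1$ only the variance estimate of the current batch is available.

Let $\tau\in[t_0,1]$ be the normalized switching time, with $\tau=1$ if there is no switch. The regret divided by $(\overline DN)^{1/2}$ is $\alpha^+-\alpha\mathbf E_{\alpha,\beta}\tau$. Denote by $R_K(J)$ the infimum of its prior mean over $J$-state strategies.

Write the prior as $\varrho(d\alpha|\beta)\varrho(\beta)d\beta$, and put
$$G(t,x,\beta)=\int\alpha\exp\Bigl(\frac{\alpha x-\alpha^2t/2}{\beta}\Bigr)\varrho(d\alpha|\beta).$$
We assume throughout that the prior is *regular*, meaning that:

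- $\varrho(\beta)$ is bounded away from zero on $[\beta_0,1]$;
- $\alpha$ is bounded and, given any $\beta$, takes both signs with positive probability;
- $|G(t,x,\beta)-G(t,x,\beta')|\le Ce^{C|x|}|\beta-\beta'|$.

Positive Lipschitz densities on the parameter rectangle of [1] are regular. So are *scale priors*, for which the first two conditions hold and $\alpha/\sqrt\beta$ is independent of $\beta$.

Positive constants $c,C$ may change from line to line and may depend on the prior and $t_0$. They depend on $M$ and $J$ only where this is stated. We write $a\asymp b$ if $cb\le a\le Cb$.

Define
$$v(t,x,\beta)=\sup_{\theta\le1-t}\mathbf E\int_0^\theta G(t+s,x+\sqrt\beta W_s,\beta)\,ds,$$
where $\theta$ ranges over stopping times. Let $\mathbf E_\beta$ denote expectation when $\alpha=0$, and put
$$R_\infty=\mathbf E\alpha^+-t_0\mathbf E\alpha-\int\mathbf E_\beta\, v(t_0,x(t_0),\beta)\,\varrho(\beta)d\beta,\qquad \mathcal E_K(J)=R_K(J)-R_\infty .$$
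The number $R_\infty$ is the limit given in [1]. Indeed, define $G_+$ like $G$, with the factor $\alpha^+$ in place of the factor $\alpha$. The substitution $r=\beta^{-1/2}e^{-x^2/(2t\beta)}\varrho(\beta)\{(1-t)G_+-v\}$ turns equation (37) of [1] into the variational inequality for $v$. The proofs below do not use that equation.

We use the following standard facts [15, Section 2]. For a continuous gain process with integrable supremum on a finite horizon, the Snell envelope is a supermartingale. Started at any time, it is a martingale until it first meets the gain, and stopping at that moment is optimal. The next proof follows the idea of [16] of comparing derivatives of the value with the expected stopping time.

**Lemma 1.** *There is a bounded function $B$ such that, for $t<1$, we have $v(t,x,\beta)>0$ exactly when $x>B(t,\beta)$. It satisfies*
$$|B(t,\beta)-B(t',\beta')|\le C\bigl(|\sqrt{1-t}-\sqrt{1-t'}|+|\beta-\beta'|\bigr).\tag{1}$$
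*For $d\ge0$ in any bounded range,*
$$v(t,B(t,\beta)+d,\beta)\le Cd^2.\tag{2}$$
*For each $t_1<1$ there is $c>0$ such that, for $t\le t_1$ and $d\ge0$,*
$$v(t,B(t,\beta)+d,\beta)\ge c\min(d,1)^2,\qquad G(t,B(t,\beta)-d,\beta)\le-c.\tag{3}$$

*Proof.* The function $G$ is continuous and increasing in $x$, and $|G|,|G_t|,|G_x|\le Ce^{C|x|}$. As $x\to\pm\infty$ it tends to $\pm\infty$, uniformly in $(t,\beta)$ by compactness. Hence $\mathbf E(\alpha^2|\beta)\ge c$, and $G_x\ge c$ on bounded sets.

Put $r=\sqrt{1-t}$. By Brownian scaling, $v=r^2\sup_{\theta\le1}\Psi_\theta$, where
$$\Psi_\theta(r,x,\beta)=\mathbf E\int_0^\theta G(1-r^2+r^2s,\;x+r\sqrt\beta W_s,\;\beta)\,ds .$$
Let $\eta$ be the exit time of $W$ from $(-1,1)$. Then $\mathbf P(\eta<\theta)\le\mathbf EW_{\theta\wedge\eta}^2=\mathbf E(\theta\wedge\eta)$, and the strong Markov property gives
$$\mathbf E\theta\le\mathbf E\int_0^\theta e^{C|W_s|}ds\le C'\,\mathbf E(\theta\wedge\eta).\tag{4}$$
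Therefore, for bounded $x$, we have $\partial_x\Psi_\theta\asymp\mathbf E\theta$, and $\Psi_\theta$ is Lipschitz in $(r,\beta)$ with constant $C\mathbf E\theta$.

For large $x$ we have $\Psi_{\eta\wedge1}>0$. For $x\le0$,
$$\Psi_\theta\le\Bigl(\max_{t,\beta}G(t,x+1,\beta)+C\Bigr)\mathbf E(\theta\wedge\eta),$$
which is nonpositive when $-x$ is large. So $B$ exists and is bounded. The inequality $\Psi_\theta>0$ survives a small change of $(r,\beta)$ if $x$ is increased by $C$ times that change. This proves (1).

Let $\theta$ be optimal at $x=B+d$. By (1), $|B(t+r^2s,\beta)-B(t,\beta)|\le Crs$. Thus $\theta$ lies between the times, truncated at 1, at which $W_s$ hits the lines $-d/(r\sqrt\beta)\pm Cs$. The first-passage distribution for a line gives $\mathbf E\theta\asymp\min(d/r,1)$. Since $\Psi_\theta\le0$ at $x=B$ and $\Psi_\theta\ge0$ at $x=B+d$,
$$v(t,B+d,\beta)\le Cr^2d\,\mathbf E\theta,\qquad v(t,B+2d,\beta)\ge cr^2d\,\mathbf E\theta .$$
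As $v$ is nondecreasing in $x$, this gives (2) and the first part of (3).

Finally, $G$ is a martingale along the driftless path. Suppose $G(t,B,\beta)\ge0$. Continue to the midpoint of $[t,1]$, and then to the end if $G>0$ there. This rule has positive value, contradicting $v(t,B,\beta)=0$. Continuity and monotonicity of $G$ complete the proof of (3). □

**Lemma 2.** *The prior mean of the normalized regret of a strategy equals $R_\infty+\int\ell(\beta)\varrho(\beta)d\beta$, where*
$$\ell(\beta)=\mathbf E_\beta\Bigl[v(\tau,x(\tau),\beta)+\int_{t_0}^\tau|G(t,x(t),\beta)|\,\mathbf 1\{x(t)\le B(t,\beta)\}\,dt\Bigr].\tag{5}$$

*Proof.* The law of the $U_k$ does not depend on $\alpha$. A change of measure therefore gives $\mathbf E[\alpha(\tau-t_0)|\beta]=\mathbf E_\beta\int_{t_0}^\tau G\,dt$.

The process $v(t,x(t),\beta)+\int_{t_0}^tG$ is a Snell envelope. It is a martingale minus an increasing process $A$, which is constant while $x>B$. The process $v+\int G^+$ is a submartingale, so $dA\le G^-dt$. On the open set $\{x<B\}$ we have $v=0$, and hence $dA=|G|dt$. The time spent on $\{x=B\}$ is zero. Optional stopping gives (5). □

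In particular $\mathcal E_K(J)\ge0$. The two terms in (5) are the losses from stopping too early and too late.

**Lemma 3.** *Let $\alpha=0$, $h\ge\sqrt\varepsilon$, and $|\Gamma(t)-\Gamma(t')|\le C|t-t'|^{1/2}$. Let $\tau\le1$ be a stopping time with the following property. Given the whole path $x(\cdot)$ and all other data up to time $t\ge t_0$, the probability of $\tau\le t+h^2$ is at least $c$ whenever $x\le\Gamma-h$ throughout $[t,t+h^2]$.*

*Let $\mu$ be Lebesgue measure, or $s$ times the counting measure of an arithmetic progression with step $s\le h^2$. Then, for $d\ge h$ and $p\ge1$,*
$$\mathbf E\bigl(\mu\{t\in[t_0,\tau):x(t)\le\Gamma(t)+d\}\bigr)^p\le C_pd^{2p}.$$

*Proof.* Let $T\ge t_0$ be the first time at which $x\le\Gamma+d$. If $T+2d^2\le1$, then with conditional probability at least $c$ the path lies below $\Gamma-h$ throughout $[T+d^2,T+2d^2]$. So in all cases $\tau\le T+2d^2$ with conditional probability at least $c$. If this fails, repeat the argument from the first visit after $T+2d^2$. Each attempt contributes at most $3d^2$ to the measure, and the number of attempts has a geometric tail. □

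## 2. Sensitivity to the Variance. Lower Estimate

We begin with a deterministic lemma. Consider a sequence $f=(f_0,\dots,f_K)$ of convex, nondecreasing, 1-Lipschitz functions on an interval $[0,a]$, $a\le1$. Put $\Delta f_k=f_k-f_{k-1}$ and
$$\|f\|=1+\max_k\sup|f_k|+\sum_k\sup\,(f_{k-1}-f_k)^+ .$$
For each fixed $y$,
$$\sum_k|\Delta f_k(y)|\le2\|f\|.\tag{6}$$
The lemma extends (6) to points that move with the corners of $f_k$.

**Lemma 4.** *Fix $g\ge0$ and an integer $i\ge0$. For $k$ in a set $\mathcal K\subset\{1,\dots,K\}$, let $0\le y_k\le w_k=y_k+g\le a$. Suppose $f_k$ is affine on $[y_k,w_k]$ and consists of at most $i$ affine pieces on $[0,y_k]$, where $i=0$ means $y_k=0$. Then*
$$\sum_{k\in\mathcal K}\Delta f_k(w_k)\le C_iL^{2i}\|f\|.\tag{A$_i$}$$
*If moreover $i\ge1$, and all $f_k$ vanish near $0$, then*
$$\sum_{k\in\mathcal K}\Delta f_k(w_k)\le C_iL^{2i-1}\|f\|.\tag{B$_i$}$$

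*Proof.* Statement (A$_0$) follows from (6).

*(A$_{i-1}$) implies (B$_i$).* Let $\sigma_k$ be the left derivative of $f_k$ at $w_k$, with $\sigma_k=0$ if $w_k=0$. If $\sigma_k\le1/K$, then $\Delta f_k(w_k)\le f_k(w_k)\le1/K$. These indices contribute at most 1.

For each other $k\in\mathcal K$, choose $b\in\{1,\frac12,\frac14,\dots\}$ with $b/2<\sigma_k\le b$. The derivative of $f_k$ rises from 0 to $\sigma_k$ in at most $i$ jumps, all located in $(0,y_k]$. The largest jump covers one of the $4i$ equal parts $[\eta,\eta']$ of $[0,b]$. The choice of $(b,\eta)$ splits the indices into at most $C_iL$ classes. Fix one class.

For *every* $k$, put
$$f_k^*(\eta)=\max_{0\le y\le a}(\eta y-f_k(y)),\qquad z_k=\frac{f_k^*(\eta')-f_k^*(\eta)}{\eta'-\eta}\in[0,a].$$
For $k$ in the class, $z_k$ is the location of the chosen jump. We have $|f_k^*|\le1+\sup|f_k|$ and $\Delta f_k^*\le\sup(f_{k-1}-f_k)^+$. Hence $\sum_k|\Delta f_k^*|\le2\|f\|$ at both $\eta$ and $\eta'$, and
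$$b\sum_k|z_k-z_{k-1}|\le C_i\|f\|.$$

For $y\ge0$ let $\hat f_k(y)=\min_{0\le y'\le a}\{f_k(y')+b|y-y'|\}$. This function is convex, nondecreasing and $b$-Lipschitz, and is at most $f_k$ on $[0,a]$. For $k$ in the class it equals $f_k$ on $[0,w_k]$. Put $\tilde f_k(y)=\hat f_k(z_k+y)$ on $[0,1]$. Then $\|\tilde f\|\le C_i\|f\|$, and for $k$ in the class
$$\Delta f_k(w_k)\le\Delta\tilde f_k(w_k-z_k)+b|z_k-z_{k-1}|.$$
For these $k$, the function $\tilde f_k$ has at most $i-1$ pieces on $[0,y_k-z_k]$. Apply (A$_{i-1}$) and sum over the classes.

*(B$_i$) implies (A$_i$).* If $w_k\le1/K$, then $\Delta f_k(w_k)\le\Delta f_k(0)+1/K$, and (6) applies. Otherwise choose $b\in\{a,a/2,a/4,\dots\}$ with $b/2<w_k\le b$. The longest affine piece of $f_k$ in $[0,w_k]$ contains one of the $4(i+1)$ equal parts $[z,z']$ of $[0,b]$. Again there are at most $C_iL$ classes. Fix one.

For every $k$, let $\lambda_k$ be the affine function that agrees with $f_k$ at $z$ and $z'$. By (6), $\sum_k\sup_{[0,b]}|\Delta\lambda_k|\le C_i\|f\|$. Put
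$$\tilde f_k(y)=(f_k-\lambda_k)^+(z+y),\qquad 0\le y\le b-z.$$
These functions are convex, nondecreasing and 1-Lipschitz, they vanish near 0, and $\|\tilde f\|\le C_i\|f\|$. For $k$ in the class we have $w_k\ge z'$, so convexity gives
$$\Delta f_k(w_k)=\Delta\tilde f_k(w_k-z)+\Delta\lambda_k(w_k).$$
If $y_k<z$, then $\tilde f_k(w_k-z)=0$ and the first term is nonpositive. To the remaining indices apply (B$_i$) with the points $y_k-z$, and sum over the classes. □

Let $\kappa_+$ be the even one, and $\kappa_-$ the odd one, of the numbers $J-1$ and $J$.

**Lemma 5.** *Consider a time-varying randomized automaton with $J$ states that reads $U_1,\dots,U_K$ and may halt at any step. Let $p(\beta)$ be the probability that it does not halt. Then, with $C$ depending on $M$ and $J$,*
$$-CL^{\kappa_-}\le p'(\beta)\le CL^{\kappa_+}.\tag{7}$$
*If $J=1$, then $p'(\beta)\le\nu/(2\beta)$.*

*Proof.* The score $\xi_k=(U_k/\beta-\nu)/(2\beta)$ has mean zero, has an exponential moment, and is at least $-\nu/(2\beta)$. Put $H(\pi)=\pi\ln(1/\pi)$. For an event $E$ of probability $\pi$,
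$$-CH(1-\pi)\le\mathbf E[\xi_k\mathbf 1_E]\le CH(\pi).\tag{8}$$
For $\pi\le\frac12$ the upper bound follows from the exponential moment and Jensen's inequality. For $\pi>\frac12$ it follows from the lower bound on $\xi_k$, applied on the complement of $E$. Taking complements gives the lower bound in (8).

Let $V_k$ be the conditional probability of never halting, given the $\sigma$-field $\mathcal F_k$ of the first $k$ inputs and randomizers. It is a martingale in $[0,1]$, and $V_k$ takes at most $J$ positive values with positive probability. Denote them by $a_1<a_2<\dots$, suppressing the index $k$. Put $a_0=0$, $d_i=a_i-a_{i-1}$, and $\pi_{ki}=\mathbf P(V_k\ge a_i|\mathcal F_{k-1})$. Define
$$T_i^+=\sum_kd_i\,\mathbf EH(\pi_{ki}),\qquad T_i^-=\sum_kd_i\,\mathbf EH(1-\pi_{ki}),$$
summing over those $k$ for which $a_i$ exists. We have $p'=\sum_k\mathbf E[V_k\xi_k]$ and $V_k=\sum_id_i\mathbf 1\{V_k\ge a_i\}$. Applying (8) conditionally gives
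$$-C\sum_iT_i^-\le p'\le C\sum_iT_i^+.$$
Also $H(\pi)\le CLH(1-\pi)+1/K$, as one sees by splitting at $\pi=K^{-2}$ and $\pi=\frac12$. Hence
$$T_i^\pm\le CLT_i^\mp+1.\tag{9}$$

Put $P_k(y)=\mathbf E(y-V_k)^+$. By the martingale property,
$$\Delta P_k(y)=\mathbf E\min\bigl\{\mathbf E[(y-V_k)^+|\mathcal F_{k-1}],\ \mathbf E[(V_k-y)^+|\mathcal F_{k-1}]\bigr\}.$$
For $a_{i-1}\le y\le a_i$ this is at least $\mathbf E\min\{(1-\pi_{ki})(y-a_{i-1}),\ \pi_{ki}(a_i-y)\}$. Direct integration shows that
$$\int_0^d\min\{(1-\pi)g,\ \pi(d-g)\}\,\frac{dg}g=d\,H(\pi),$$
and the range $g<1/K$ contributes at most $1/K$. Therefore
$$T_i^+\le1+\int_{1/K}^1\sum_{k:\,d_i\ge g}\Delta P_k(a_{i-1}+g)\frac{dg}g,\qquad T_i^-\le1+\int_{1/K}^1\sum_{k:\,d_i\ge g}\Delta P_k(a_i-g)\frac{dg}g.\tag{10}$$

For the first sum, note that $q_k=\mathbf P(V_k=0)$ is nondecreasing. The functions $f_k(y)=P_k(y)-q_ky$ on $[0,1]$ are of the kind considered in Lemma 4, with $\|f\|\le3$. They vanish on $[0,a_1]$ and have $i-1$ pieces on $[0,a_{i-1}]$. For $i\ge2$, (B$_{i-1}$) bounds the sum by $CL^{2i-3}$. For $i=1$ we have $\Delta P_k(g)\le(q_k-q_{k-1})g$, so the sum is at most $g$. In both cases
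$$T_i^+\le CL^{2i-2}.$$

For the second sum, let $\bar a_k$ be the largest value of $V_k$, which is nondecreasing in $k$. Take $f_k(y)=\mathbf E(y-\bar a_k+V_k)^+$. Then $\|f\|\le3$, the function $f_k$ has at most $J-i$ pieces on $[0,\bar a_k-a_i]$, and
$$\Delta P_k(a_i-g)\le\Delta f_k(\bar a_k-a_i+g)+\bar a_k-\bar a_{k-1}.$$
By (A$_{J-i}$) and (10),
$$T_i^-\le CL^{2(J-i)+1}.$$

Combining these bounds with (9), we obtain
$$T_i^+\le CL^{\min(2i-2,\;2(J-i)+2)},\qquad T_i^-\le CL^{\min(2i-1,\;2(J-i)+1)}.$$
The first minimum is taken over two even numbers with sum $2J$, and the second over two odd numbers with sum $2J$. This proves (7).

If $J=1$, then $p=\prod_k(1-b_k)$, where $b_k(\beta)$ is the halting probability at step $k$. The lower bound on the score gives $-b_k'\le\nu b_k/(2\beta)$. Since $\sum_kb_k\prod_{j\ne k}(1-b_j)\le1$, the last assertion follows. □

**Lemma 6.** *Let $\Lambda\ge1$. Suppose that $B(t,\cdot)$ fails to be nondecreasing for some $t\in[t_0,1)$, and that $p'\le\Lambda$ for all automata in Lemma 5. Then*
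$$\mathcal E_K(J)\ge c\Lambda^{-2}\quad\text{for }K\ge C\Lambda^2.$$
*The same holds with "nonincreasing" in place of "nondecreasing" and $-p'$ in place of $p'$.*

*Proof.* We treat the first case. The second is the same, with $\beta'=\beta-\delta$ below.

By continuity, there are $\beta_1<\beta_2$, $t_1<1$, and an interval of times in $[t_0,t_1]$ on which $B(t,\beta_1)-B(t,\beta_2)\ge c$. For these $t$ and small $\delta$,
$$\int_{\beta_1}^{\beta_2-\delta}\bigl(B(t,\beta)-B(t,\beta+\delta)\bigr)d\beta\ge c\delta,$$
while the integrand is at most $C\delta$. Put $h=c_1\delta$ with $c_1$ small, and average over the grid times. We find a set of values $\beta$, of measure at least $c$, such that for $\beta'=\beta+\delta$ the set
$$\mathcal T=\{\text{grid times }t\in[t_0,t_1]:B(t,\beta)\ge B(t,\beta')+3h\}$$
has at least $cK$ elements. We shall take $\delta=c_2/\Lambda$ with $c_2$ small, so that $h^2\ge\varepsilon$ when $K\ge C\Lambda^2$. It suffices to prove that, for each such $\beta$ and every strategy,
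$$\ell(\beta)+\ell(\beta')\ge ch^2.\tag{11}$$

Let $\Gamma(t)=B(t,\beta')+h$. Let $\sigma$ be the first grid time $t\ge t_0$ with $x(t)\le\Gamma(t)$, truncated at 1. Put
$$Z=\varepsilon\,\#\{t\in\mathcal T:t<\sigma,\ x(t)\le\Gamma(t)+h\},$$
and let $Z^\tau$ be the same quantity with the further restriction $t<\tau$. Denote by $F(z,z')$ the mean of $Z^\tau$ when $x=\sqrt z\,W$ and the $U_k$ are distributed as $z'\chi^2_\nu$. We make four estimates.

*The strip is in the stopping region for $\beta$.* If $t$ is counted in $Z^\tau$, then $\tau\ge t+\varepsilon$ and $x(t)\le B(t,\beta)-h$. With conditional probability at least $c$, the path stays below $B(\cdot,\beta)$ on $[t,t+\varepsilon]$. By (3) and (5),
$$F(\beta,\beta)\le C\ell(\beta).\tag{12}$$

*The strip is in the continuation region for $\beta'$.* Lemma 3, applied to $\sigma$, gives $\mathbf E_{\beta'}Z^p\le C_ph^{2p}$. We also need a lower bound on $\mathbf E_{\beta'}Z$. Since $\Gamma$ is Lipschitz on $[t_0,t_1]$, Girsanov's theorem gives a measure $\tilde{\mathbf P}$ under which $x-\Gamma$ has no drift there, and whose density has a bounded second moment. The density of $x(t_0)-\Gamma(t_0)$ is at least $c$ on $[0,2]$. The reflection principle therefore gives, for $t\in[t_0,t_1]$,
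$$\tilde{\mathbf P}\bigl(x>\Gamma\text{ on }[t_0,t],\ x(t)\le\Gamma(t)+h\bigr)\ge ch^2 .$$
Thus $\tilde{\mathbf E}Z\ge ch^2$, while $\tilde{\mathbf E}Z^2\le Ch^4$ by the Cauchy–Schwarz inequality. The Paley–Zygmund inequality gives $\tilde{\mathbf P}(Z\ge ch^2)\ge c$. By Cauchy–Schwarz again, the same holds under the original measure. Hence $\mathbf E_{\beta'}Z\ge ch^2$.

We have $Z^\tau=Z$ unless $\tau<\sigma$ and $\tau\le t_1$. On that event $x(\tau)>B(\tau,\beta')+h$, so by (3) and (5) its probability is at most $C\ell(\beta')/h^2$. Consequently
$$F(\beta',\beta')\ge ch^2-Ch\sqrt{\ell(\beta')}.\tag{13}$$

*Changing the variance of the $U_k$.* For a fixed path $x(\cdot)$, the event $\tau>t$ says that a certain $J$-state automaton does not halt. Therefore
$$F(\beta',\beta')-F(\beta',\beta)\le\Lambda\delta\,\mathbf E_{\beta'}Z\le C\Lambda\delta h^2.\tag{14}$$

*Changing the variance of the path.* Now fix all $U_k$ and $\omega_k$, and hence all $S_k$. The event $k\varepsilon<\tau\wedge\sigma$ then has the form $\{x(j\varepsilon)\in A_j\text{ for }k_0\le j\le k\}$, with fixed sets $A_j\subset(\Gamma(j\varepsilon),\infty)$. The density $u_k$ of $x(k\varepsilon)$ on this event satisfies
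$$u_{k_0}(x)=\mathbf 1_{A_{k_0}}(x)\frac{e^{-x^2/(2zt_0)}}{\sqrt{2\pi zt_0}},\qquad u_{k+1}=\mathbf 1_{A_{k+1}}\Pi_zu_k,$$
where $\Pi_z$ is the Fourier multiplier $e^{-z\varepsilon\zeta^2/2}$. These formulas define analytic $L^2$-valued functions of $z$ on $\operatorname{Re}z>0$.

For complex $z$ within distance $\beta_0/2$ of $[\beta_0,1]$, we have $\|u_{k_0}\|_2\le C$ and
$$\|u_k\|_2^2-\|u_{k+1}\|_2^2\ge c\,Q_k,\qquad Q_k=\int\min(1,\varepsilon\zeta^2)|\hat u_k(\zeta)|^2d\zeta .$$
So $\sum_kQ_k\le C$. Since $u_k$ vanishes below $\Gamma=\Gamma(k\varepsilon)$ and $h^2\ge\varepsilon$,
$$\int_\Gamma^{\Gamma+h}|u_k|^2dx\le\|u_k-u_k(\cdot-h)\|_2^2\le\frac{Ch^2}{\varepsilon}Q_k .$$
By Cauchy–Schwarz, the analytic function $\varepsilon\sum_{k\varepsilon\in\mathcal T}\int_\Gamma^{\Gamma+h}u_k\,dx$ has modulus at most $Ch^{3/2}$. Cauchy's estimate gives the same bound for its derivative on $[\beta_0,1]$. Averaging over the $U_k$ and $\omega_k$, we obtain
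$$|F(\beta',\beta)-F(\beta,\beta)|\le C\delta h^{3/2}.\tag{15}$$

Together, (12)–(15) give
$$C\ell(\beta)+Ch\sqrt{\ell(\beta')}\ge h^2\bigl(c-C\Lambda\delta-C\sqrt\delta\,\bigr).$$
For small $c_2$ this implies (11). Integration over $\beta$ and Lemma 2 finish the proof. □

## 3. Tests and Strategies. Upper Estimate

A *test* is an automaton that reads a fixed number of the $U_k$, called its length, and at the last step either fires or does not. Let $p(\beta)$ now denote its firing probability.

For an interval $A\subset[\beta_0,1]$ put $d=\operatorname{dist}(\beta,A)$. We call $A$ *$\delta$-testable* if there are a $J$-state test of length at most $K^{1/2}$ and a number $q\ge K^{-1/4}$ such that
$$p(\beta)\ge q\ \text{ on }A,\qquad p(\beta)\le Cq\bigl(e^{-cd/\delta}+K^{-c}\bigr)\ \text{ off }A.\tag{16}$$

**Lemma 7.** *For large $K$, the following intervals are $\delta$-testable, uniformly in their endpoints:*

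*(a) $[b,1]$ if $J$ is odd and $[\beta_0,b]$ if $J$ is even, with $\delta=L^{-J}$;*

*(b) both $[b,1]$ and $[\beta_0,b]$, with $\delta=L^{1-J}$;*

*(c) every $[b,b']$ with $b<b'$, with $\delta=L^{(1-J)/2}$;*

*(d) $[\beta_0,b]$ for $J=1$, with $\delta=1/\nu$.*

*The constants in (16) depend on $M$ and $J$ in (a)–(c), but not in (d).*

*Proof.* Say that a test *accepts* $A$ at level $q$ with margin $\eta(\beta)$ if $p\ge q$ on $A$ and $p\le qe^{-\eta}$ off $A$. Say that it *rejects* $A$ if $p\le q$ on $A$ and $p\ge qe^{\eta}$ off $A$. Put $\gamma=1/(5J)$. We start from tests of length one, which need one state.

For (a), fire if $U>u$, where $u\asymp L$ is chosen so that $q=p(b)=K^{-\gamma}$. The hazard rate of $\chi^2_\nu$ tends to $\frac12$. So this test accepts $[b,1]$ and rejects $[\beta_0,b]$, in both cases with margin $cLd$.

For (b), compare $U$ with its median at $\beta=b$. This test and its complement accept and reject each of the two intervals with margin $cd$.

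For (c), fire with probability $\theta Ue^{-\theta U}$. Then $p(\beta)=\nu\theta\beta(1+2\theta\beta)^{-\nu/2-1}$. Its logarithm is strongly concave in $\ln\beta$, with maximum at $\beta=1/(\nu\theta)$. Choose $\theta\in[1/(\nu b'),1/(\nu b)]$ so that $p(b)=p(b')=q$. The test accepts $[b,b']$ with margin $cd^2$, and its complement rejects $[b,b']$ with margin $cd^2$.

In every case $cK^{-\gamma}\le q\le1-c$. We now amplify. Put $\lambda(p)=-\ln(1-p)$. Repeat the test $n=\lceil\gamma L/\lambda(q)\rceil$ times, and fire if no repetition fires. This needs one further state, to record that a repetition has fired. The new firing probability is $\tilde p=e^{-n\lambda(p)}$, and the new level is $\tilde q=e^{-n\lambda(q)}\asymp K^{-\gamma}$. Acceptance and rejection are interchanged. Since $\lambda(p)/p$ is increasing, off $A$ we have
$$|\ln(\tilde p/\tilde q)|=n\lambda(q)\Bigl|\frac{\lambda(p)}{\lambda(q)}-1\Bigr|\ge\gamma L(1-e^{-\eta})\ge cL\min(1,\eta).$$
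The length is multiplied by at most $CLK^\gamma$.

After $J-1$ amplifications the test has $J$ states, length at most $K^{1/2}$, and margin $c\min(L,L^{J-1}\eta)$, where $\eta$ is the initial margin. Start from an accepting test if $J$ is odd and from a rejecting test if $J$ is even. This gives (a)–(c), using $(d/\delta)^2\ge d/\delta-1$ in (c).

For (d), fire if $U\le1$, and put $q=p(b)$, which does not depend on $K$. Then $p\ge q$ on $[\beta_0,b]$. For $\beta>b$, comparison of densities gives $p(\beta)\le e^{1/(2\beta_0)}(b/\beta)^{\nu/2}q\le Cqe^{-\nu d/2}$. □

**Lemma 8.** *Let $K^{-1/20}\le\delta\le1$, and divide $[\beta_0,1]$ into $\lceil1/\delta\rceil$ equal cells. Suppose that for every $t\in[t_0,1)$ and every cell $I=[b,b']$, one of the intervals $A=I$, $[\beta_0,b']$, $[b,1]$ is $\delta$-testable and satisfies $\min_AB(t,\cdot)=\min_IB(t,\cdot)$. Then, for large $K$,*
$$\mathcal E_K(J)\le C\bigl(\delta^2+\delta^{-3}K^{-c}\bigr).$$
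*The constants depend on $M$ and $J$ only through those in (16).*

*Proof.* After time $t_0$, group the batches into blocks of $\lceil K^{1/2}\rceil$, and assign the blocks to the cells cyclically. One cycle takes time $s\le4K^{-1/2}/\delta$. Put $q_0=s/\delta^2$, so that $q_0\le K^{-1/4}$ for large $K$.

Consider a block that is assigned to $I$ and ends at time $t$. Reset the register and run the test of the corresponding interval $A$ so that it finishes at $t$. If the test fires and $x(t)\le\min_IB(t,\cdot)$, switch to the first action with probability $q_0/q$. This is a $J$-state strategy. We fix $\beta$ and bound the two terms in (5).

*Late stopping.* Let $h=C_1\delta$ with $C_1$ large. A time interval of length $h^2$ contains at least $\delta^2/(2s)$ complete blocks of the cell containing $\beta$. If $x\le B(\cdot,\beta)-h$ throughout this interval, then by (1) and (16) each of these blocks independently causes a switch with probability at least $q_0$. So Lemma 3 applies with $\Gamma=B(\cdot,\beta)$. Since $\mathbf E_\beta\sup_tG^2\le C$, Cauchy–Schwarz bounds the integral term of (5) by $C\delta^2$.

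*Early stopping.* Let $I$ be a cell at distance $d$ from $\beta$. A switch caused by $I$ at time $t$ has $v>0$ only if
$$B(t,\beta)<x(t)\le\min_AB(t,\cdot)\le B(t,\beta)+Cd .$$
In that case $\beta\notin A$ and $\operatorname{dist}(\beta,A)=d$. By (2), the loss is at most $Cd^2$. By Lemma 3, the expected number of such block ends reached by the strategy is at most $C(d+\delta)^2/s$. At each of them the switching probability is at most $Cq_0(e^{-cd/\delta}+K^{-c})$, because the test is independent of the path and of earlier blocks. The cell therefore contributes at most
$$C\,d^2(d+\delta)^2\delta^{-2}\bigl(e^{-cd/\delta}+K^{-c}\bigr).$$
Summing over the cells gives the assertion. □

## 4. Order of the Excess Bayesian Risk

Below, $t$ ranges over $[t_0,1)$. If $B$ does not depend on $\beta$, no variance estimate is needed: by Lemmas 2 and 3, stopping at the first grid time with $x\le B$ gives $\mathcal E_K(1)\le C/K$. The next theorem covers all other regular priors.

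**Theorem 1.** *Fix $M\ge2$ and $J\ge1$, and suppose that $B(t,\cdot)$ is nonconstant for some $t$. Put*
$$\kappa=\begin{cases}J&\text{if }(-1)^{J-1}B(t,\cdot)\text{ is nondecreasing for every }t,\\ J-1&\text{otherwise.}\end{cases}$$
*Then, for large $K$ and with constants depending on $M$ and $J$,*
$$c(\ln K)^{-2\kappa}\le\mathcal E_K(J)\le C(\ln K)^{1-J}.\tag{17}$$
*If each $B(t,\cdot)$ is monotone, in a direction that may depend on $t$, then*
$$\mathcal E_K(J)\asymp(\ln K)^{-2\kappa}.\tag{18}$$

*Proof.* Since $B$ depends on $\beta$, at least one case of Lemma 6 applies. By Lemma 5 we may always take $\Lambda=CL^J$. This gives the lower bound when $\kappa=J$.

Now let $\kappa=J-1$. If $J$ is odd, some $B(t,\cdot)$ fails to be nondecreasing, and $\kappa_+=J-1$. If $J$ is even, some $B(t,\cdot)$ fails to be nonincreasing, and $\kappa_-=J-1$. In both cases Lemma 6 applies with $\Lambda=CL^{J-1}$.

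The upper bound in (17) follows from Lemma 8 with $A=I$ and Lemma 7(c). For (18), take $A=[b,1]$ when $B(t,\cdot)$ is nondecreasing, and $A=[\beta_0,b']$ when it is nonincreasing. Use Lemma 7(a) if $\kappa=J$ and Lemma 7(b) if $\kappa=J-1$. □

**Theorem 2.** *Suppose that $B(t,\cdot)$ is nonincreasing for every $t$ and nonconstant for some $t$. Then, for all $M\ge2$ and with constants independent of $M$,*
$$\frac c{M^2}\le\liminf_{K\to\infty}\mathcal E_K(1)\le\limsup_{K\to\infty}\mathcal E_K(1)\le\frac C{M^2}.$$

*Proof.* For the lower bound, use Lemma 6 with $\Lambda=\max(1,\nu/(2\beta_0))$, as allowed by the last assertion of Lemma 5. For the upper bound, use Lemmas 7(d) and 8. □

**Corollary.**

*(i) For every regular prior, $R_K(2)\to R_\infty$.*

*(ii) $R_K(1)\to R_\infty$ if and only if $B(t,\cdot)$ is nondecreasing for every $t$. This fails for every regular prior that is symmetric in $\alpha$, including the uniform prior on the rectangle.*

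*(iii) For a symmetric scale prior, $\mathcal E_K(J)\asymp(\ln K)^{-4\lfloor J/2\rfloor}$ for all fixed $M$ and $J$, and Theorem 2 applies.*

*Proof.* Assertion (i) and the criterion in (ii) follow from Theorem 1 and the paragraph before it.

For a symmetric prior, $G$ is odd in $x$. Expanding it at $(t,x)=(1,0)$ and using (4), we find that for bounded $z$, uniformly in $\theta$,
$$\Psi_\theta(r,r\sqrt\beta z,\beta)=r\sqrt\beta\,G_x(1,0,\beta)\Bigl(z\,\mathbf E\theta+\mathbf E\int_0^\theta W_s\,ds+O(r)\,\mathbf E\theta\Bigr).$$
Hence $B(t,\beta)/\sqrt{\beta(1-t)}\to-z_0$ as $t\to1$, where
$$z_0=\sup_{\theta\le1,\ \mathbf E\theta>0}\ \frac{\mathbf E\int_0^\theta W_s\,ds}{\mathbf E\theta}.$$
This number is finite by (4). It is positive, as is seen by taking $\theta=1$ when $W_{1/2}>0$ and $\theta=\frac12$ otherwise. Thus $B(t,1)<B(t,\beta_0)$ for $t$ near 1, which completes (ii).

For a scale prior, $G(t,x,\beta)=\sqrt\beta\,G(t,x/\sqrt\beta,1)$, so $B(t,\beta)=\sqrt\beta\,B(t,1)$. Under symmetry $G(t,0,1)=0$, and (3) gives $B(t,1)<0$. So $B(t,\cdot)$ is strictly decreasing and $\kappa=2\lfloor J/2\rfloor$. □

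**Remark.** The opposite parity also occurs. In a scale prior, tilting the law of $a=\alpha/\sqrt\beta$ by $e^{-x_0a}$ raises $B(t,1)$ by $x_0$. For large $x_0$ the boundary is then increasing in $\beta$. The excess risk has order $(\ln K)^{-2}$ for $J=1,2$, order $(\ln K)^{-6}$ for $J=3,4$, and so on. Together with Lemma 6, these two families of priors show that both exponents in (7) are sharp.

## Conclusion

The sum of squares in the recursion of [1] can be replaced by one bit without changing the limiting Bayesian risk, but in general it cannot be dropped. The reason is an asymmetry of the chi-squared law. A single batch can give arbitrarily strong evidence for a larger variance, but only bounded evidence for a smaller one. Each additional state reverses the direction in which this asymmetry helps, and this produces the dependence on the parity of $J$.

We have determined orders but not constants. For boundaries that are not monotone in the variance and $J\ge2$, the exponents in (17) do not match. The lower bounds concern registers fed by within-batch statistics; we have not treated registers whose update may also use the cumulative income.
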